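# Identifying Locational Bike-Sharing Demand from Substitution between Two Bikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Yan, Goh and Jaillet showed that bike-sharing demand is identifiable when a finite list of rider locations is known, the choice probabilities are known, and these probabilities satisfy a spanning condition. We prove identifiability without these requirements for riders who choose by Euclidean walking distance. For dockless systems, arrivals may follow any finite measure on a bounded region. When at least two bikes range over a sufficiently large area, we characterize exactly which location-dependent, nonparametric choice models produce the same bookings. Arrivals and choice behavior are then jointly identified within the distance-ranking family and within the nonparametric logit family. For the mixed logit model with linear utility and one-sided bounds on its coefficients, we identify the joint distribution of location and both coefficients. Any positive-measure set of patterns with two bikes in the exterior of the rider region suffices. One bike is insufficient in each family. For docked systems with at most $L\ge2$ unknown logit locations, two nested inventories without empty stations identify all parameters for almost every station placement if and only if there are at least $8L$ stations.

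*Key words:* locational demand model, bike-sharing, nonparametric identification, mixed logit.

## 1. Introduction

A bike-sharing operator sees which bikes are booked and when. It does not see where riders start walking, or how many give up. These missing quantities are what it needs to position bikes and to measure access to the service.

Xu et al. (2023) model riders as arriving at $L$ locations and choosing among the available bikes. Their Theorem 1 identifies the location weights when the vectors of choice probabilities span $\mathbb R^L$, and their Corollary 1 extends this to dockless systems. Both results take the locations and the choice probabilities as given. In practice neither is known, and the two can be confounded: a concentrated population that walks far may generate the same bookings as a dispersed one that walks little.

We show that substitution resolves this ambiguity. When one bike moves, the booking rate of another changes, and these changes locate the riders who consider both. Our contributions are as follows.

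First, we allow an arbitrary arrival measure on a bounded region and an unknown distance-based choice function at each point. Suppose that at least two bikes range over a region meeting a coverage condition (Assumption 1). Theorem 1 shows that two models with the same booking rates can differ only by a term that involves no substitution. This yields point identification for distance ranking with unknown random radii, and for logit choice with an unknown utility curve at each location. It also shows that, under the same coverage, the spanning condition holds automatically for distinct locations whose riders ever book.

Second, for the linear-utility logit model of Xu et al. (2023), much less variation is needed. Two bikes moving within one arbitrarily small zone in the exterior of the rider region determine the joint distribution of location, intercept and distance coefficient (Theorem 2). We require only that intercepts are bounded above and that distance coefficients are negative and bounded away from zero. On a compact set of rider types, the nonparametric maximum likelihood estimator (MLE) is consistent even when bike patterns depend on past bookings.

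Third, we treat finitely many bike patterns, the setting of their Theorem 1. With $L\ge2$ unknown locations, each having unknown logit coefficients, $8L$ is the exact number of generically placed stations needed for two nested inventories to identify every model (Theorem 3).

All our results use Euclidean distance, whereas the spanning criterion applies to any known choice probabilities.

Section 2 reviews related work. Section 3 presents the model and the identifiability results, Section 4 treats estimation, and Section 5 concludes. All proofs are in Appendix A.

## 2. Literature Review

The closest work is Xu et al. (2023); our comparisons and statement numbers refer to its May 2023 version. Besides the spanning criterion, it gives conditions for recovering the weights of distance rankings in docked systems. It also identifies the distance coefficient when there is one known location and the intercept is known (Proposition EC.2). Kabra et al. (2020) estimate a logit model with piecewise linear walking disutility. Paul et al. (2023) estimate demand on a grid under distance ranking, with a distribution of walking thresholds supplied by the analyst. Our results give conditions under which such disutilities and threshold distributions are determined by bookings.

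In econometrics, Merlo and de Paula (2017) nonparametrically identify the distribution of voters who support the nearest candidate. There the form of the decision rule is known. Fox et al. (2012) identify random coefficients logit models through moments, and Li et al. (2026) study identifiability and nonparametric maximum likelihood for mixtures of logistic regressions. These logit results use an index that is linear in observed covariates. Our covariate, walking distance, depends on the latent location and is itself unobserved. Jin and Zhou (2026) locate finitely many radial sources from sensor data when propagation follows the heat equation.

We borrow several ideas. Sums of two rotating frequency vectors fill an open set, a fact that underlies diffraction tomography (Wolf 1969). Isolating the slowest-decaying component of a mixture goes back to Teicher (1963). The upper bound in Theorem 3 uses the dimension count behind the "$2r+1$ experiments" theorem of Sontag (2002); see also Alberti et al. (2026). Our contribution there is the reduction from two inventories and the matching lower bound. The consistency proof follows the compactness argument of Kiefer and Wolfowitz (1956).

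## 3. Model and Preliminaries

**Generative Process.** Riders arrive in a nonempty compact region $\mathcal L\subset\mathbb R^2$ as a Poisson process with intensity $\mu(dx)\,dt$, where $\mu$ is a finite Borel measure. The model of Xu et al. (2023) is the case $\mu=\lambda\sum_l w_l\delta_{x_l}$.

A *pattern* $y=(y_1,\dots,y_n)$ lists the positions of the available bikes. A rider at $x$ whose distances to them are $r=(r_1,\dots,r_n)$ books bike 1 with probability $g_x(r)$. The probabilities for the other bikes are obtained by relabeling, and together they sum to at most one. A *choice function* $g$ is Borel in $(x,r)$, is symmetric in $r_2,\dots,r_n$, and satisfies $g_x(r)\to0$ as $r_1\to\infty$ with the other arguments fixed. A *model* is a pair $(\mu,g)$. We single out three families.

- *Distance ranking.* The rider takes the nearest bike if it lies within her radius, breaking ties uniformly. The radius is a positive random variable whose distribution may depend on $x$.
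- *Nonparametric logit.* Here $g_x(r)=u_x(r_1)/(1+\sum_j u_x(r_j))$, where each $u_x$ is positive, continuous and tends to zero at infinity.
- *Mixed logit.* A rider of type $\theta=(x,A,b)$ follows the logit rule with $u(r)=Ae^{-br}$. In the notation of Xu et al. (2023), $A=e^{\beta_0}$ and $b=-\beta_1$. Arrivals follow a *type measure* $\nu$, a finite Borel measure on $\mathcal L\times(0,\bar A]\times[b_0,\infty)$. The constants $\bar A<\infty$ and $b_0>0$ need not be known.

**Data and Observations.** The operator observes patterns and bookings. Under pattern $y$, bike 1 is booked at rate
$$F(y)=\int g_x(|y_1-x|,\dots,|y_n-x|)\,\mu(dx). \tag{1}$$
Two models *agree on* a set $E$ of $n$-bike patterns if their rates coincide Lebesgue-almost everywhere (a.e.) on $E$. If the long-run distribution of patterns has a component with positive density on $E$, then observationally equivalent models agree on $E$. Our dockless identifiability results use only one value of $n$.

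### 3.1. Identifiability with an Unknown Choice Function

Call $g$ *regular beyond* $\rho\ge0$ if every compact interval $I\subset(\rho,\infty)$ has a complex neighborhood to which each map $r_i\mapsto g_x(r)$ extends holomorphically from $I$, with a bound independent of $x$ and of the other distances.

Distance ranking with radii at most $\rho$ is regular beyond $\rho$, since these maps are constant there. So is logit choice with $u_x(r)=A_xe^{-b_xr}$ for $r>\rho$ and $A_x$ bounded (Lemma 1). This includes piecewise linear utilities with breakpoints at most $\rho$ and bounded coefficients. Linear utility corresponds to $\rho=0$.

**Assumption 1 (Coverage).** The service region $\mathcal P\subseteq\mathbb R^2$ is open, and one of the following holds:

(a) $\mathcal P=\mathbb R^2$.

(b) For some $\rho\ge0$, the choice functions under comparison are regular beyond $\rho$, and $\mathcal P$ contains $\mathcal L_\rho=\{y:\operatorname{dist}(y,\mathcal L)\le\rho\}$.

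To compare two models $(\mu,g)$ and $(\mu',g')$, put
$$m=\mu+\mu',\qquad w=\frac{d\mu}{dm},\qquad w'=1-w,\qquad h_x=w(x)g_x-w'(x)g'_x.$$

**Theorem 1 (Identifiability).** *Let $n\ge2$ and let Assumption 1 hold. Two models agree on $\mathcal P^n$ if and only if there is a bounded Borel function $k$ such that*
$$h_x(r_1,\dots,r_n)=k_x(r_1)\quad\text{for $m$-a.e. $x$ and a.e. $r$}, \tag{2}$$
*and $\int k_x(|y-x|)\,m(dx)=0$ for a.e. $y\in\mathbb R^2$.*

In particular, bookings determine the signed measure
$$\big[g_x(r_1,r_2,\dots,r_n)-g_x(r_1,\tilde r_2,\dots,\tilde r_n)\big]\,\mu(dx)$$
for almost all values of the distances. The demand that a bike loses to its competitors is therefore identified location by location. In the following cases this determines the whole model.

**Corollary 1 (Point Identification).** *Let $n\ge2$, let Assumption 1 hold, and suppose that two models agree on $\mathcal P^n$. Then $\mu=\mu'$, and $g_x=g'_x$ a.e. for $\mu$-a.e. $x$, in each of the following cases:*

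1. *$g=g'$, and no $g_x$ is a.e. equal to a function of $r_1$ alone.*
2. *Both choice functions tend to one as $r_1\downarrow0$, for all $x$ and all $r_2,\dots,r_n>0$. This includes all distance-ranking models.*
3. *Both models are nonparametric logit models.*

With finitely many locations, no restriction to a family is needed.

**Corollary 2 (Finitely Many Locations).** *Let $n\ge1$ and let Assumption 1 hold. If two models with finitely supported arrival measures agree on $\mathcal P^n$, then $\mu(\{x\})g_x=\mu'(\{x\})g'_x$ a.e., for every $x$.*

*Consequently, if $x_1,\dots,x_L$ are distinct and no $g_{x_l}$ vanishes a.e., their vectors of choice probabilities span $\mathbb R^L$ over every full-measure subset of $\mathcal P^n$.*

### 3.2. Identifiability of the Mixed Logit Model

Let $\Omega$ be the unbounded component of $\mathbb R^2\setminus\mathcal L$, which we call the *exterior* of the rider region.

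**Theorem 2 (Local Variation Suffices).** *Let $n\ge2$. If two mixed logit models agree on a subset of $\Omega\times\Omega\times(\mathbb R^2)^{n-2}$ of positive Lebesgue measure, then their type measures are equal.*

The type measure may be continuous or discrete, with any dependence among $x$, $A$ and $b$. Its total mass is the arrival rate, including riders who never book. The proof uses the bookings of one bike and a single fixed position of bikes $3,\dots,n$.

The following example shows why a second bike matters.

**Example 1.** Let $n=1$. Let riders arrive at unit rate, uniformly on a disc of radius $\varepsilon$ about $x_0$, all with walking radius $R>\varepsilon$. The booking rate is $f(|y-x_0|)$, the fraction of this disc within distance $R$ of $y$. The function $f$ is continuous and nonincreasing. It equals one near zero and vanishes beyond $R+\varepsilon$. The same bookings therefore arise if every rider arrives at $x_0$ and draws a radius with survival function $f$.

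**Proposition 1 (Sharpness).**

1. *Suppose that $\mathcal L$ has nonempty interior and $n=1$. Each of the three families contains two models with $\mu\ne\mu'$ and equal booking rates at every $y\in\mathbb R^2$.*
2. *For any $n\ge2$ and $0\le\rho'<\rho$, Theorem 1 and Corollary 1 become false if $\mathcal L_\rho$ is replaced by $\mathcal L_{\rho'}$ in Assumption 1(b).*

### 3.3. Identifiability in Dock-Based Systems

Let $\mathcal M_L$ be the class of logit models with at most $L$ distinct locations $x_l\in\mathbb R^2$. Each location has an arrival rate $\lambda_l>0$ and coefficients $A_l,b_l>0$. All of these are unknown, as is the number of locations. Write $e_l(y)=e^{-b_l|y-x_l|}$.

Suppose that stations $s_1,\dots,s_M$ hold $c=(c_1,\dots,c_M)$ bikes. The booking rate at station $j$ is
$$\Lambda_j(c)=c_j\sum_l\frac{\lambda_lA_l}{D_l(c)}\,e_l(s_j),\qquad D_l(c)=1+A_l\sum_i c_ie_l(s_i). \tag{3}$$
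One inventory never identifies the model, because any change in $A_l$ can be offset through $\lambda_l$. Call $c,c'$ a *nested pair* if $c\ne c'$ and $1\le c_j\le c'_j$ for all $j$. The two inventories may differ by a single bike.

**Theorem 3 (Exact Number of Stations).** *Fix a nested pair $c,c'$.*

1. *If $M\ge8L$, then for almost every placement $(s_1,\dots,s_M)\in\mathbb R^{2M}$, the rates $(\Lambda(c),\Lambda(c'))$ distinguish all models in $\mathcal M_L$.*
2. *If $L\ge2$ and $M\le8L-1$, then there is a nonempty open set of placements at each of which two models in $\mathcal M_L$, with disjoint sets of locations, have the same rates.*

## 4. Estimation

Theorem 2 justifies likelihood estimation without a list of candidate locations. Let $\Theta\subset\mathcal L\times(0,\infty)^2$ be compact. For a measure $\nu$ on $\Theta$, let $F^\nu(S,i)$ be the booking rate of bike $i$ in pattern $S$. If bikes $i_1,\dots,i_N$ are booked at times $t_1,\dots,t_N\le T$, the log-likelihood is
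$$\ell_T(\nu)=\sum_{q=1}^N\log F^\nu(S_{t_q},i_q)-\int_0^T\sum_iF^\nu(S_t,i)\,dt.$$
It is concave in $\nu$. The pattern $S_t$ just before time $t$ may be any predictable process, so it can respond to bookings, returns and rebalancing.

**Proposition 2 (Strong Consistency).** *Suppose that the following hold:*

- *Bookings have conditional intensity $F^{\nu^*}(S_t,i)$, for a nonzero finite measure $\nu^*$ on $\Theta$.*
- *The number of bikes and their positions are uniformly bounded.*
- *Almost surely, $T^{-1}\int_0^T\delta_{S_t}dt$ converges weakly to a distribution $\pi$ whose support contains a set as in Theorem 2.*

*Then, almost surely, $\ell_T$ has maximizers over the finite measures on $\Theta$ for all large $T$, and every choice of maximizers converges weakly to $\nu^*$.*

## 5. Concluding Remarks

Under the conditions above, substitution between bikes separates where riders are from how far they will walk. Candidate locations and calibrated choice probabilities are then unnecessary for identification. We have not established convergence rates, and the use of analytic continuation suggests that estimation from a small zone may be unstable. Two further questions remain open: whether Theorem 2 holds for every open set of patterns inside the rider region, and which results extend to street-network distances.

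## Appendix A: Proofs of Technical Results

Throughout, $R_\alpha$ denotes rotation of the plane by the angle $\alpha$. We begin with two lemmas.

**Lemma 1.** *Logit choice functions with $u(r)=Ae^{-br}$ for $r>\rho$ are regular beyond $\rho$, uniformly over $0<A\le\bar A$ and $b>0$. For any choice function that is regular beyond $\rho$, the rate (1) is real analytic in each $y_i$ on $\mathbb R^2\setminus\mathcal L_\rho$. Mixed logit rates have this property with $\rho=0$.*

*Proof.* Put $a=|\log\bar A|+1$ and consider complex $r$ with $|\operatorname{Im}r|<\frac{\pi}{4a}\operatorname{Re}r$. If $b\operatorname{Re}r\ge a$, then $u=Ae^{-br}$ has $|u|\le1/e$. Otherwise $|\arg u|\le\pi/4$. In both cases
$$|1+C+u|\ge(1+C+|u|)/3\quad\text{for all }C\ge0.$$
Taking $C$ to be the total attraction of the other bikes bounds the extended choice probabilities by 3.

Now let $y_i^0\notin\mathcal L_\rho$. The distances $|y_i^0-x|$, for $x\in\mathcal L$, lie in a compact interval $I\subset(\rho,\infty)$. On a small complex neighborhood of $y_i^0$, independent of $x$, the function $\sqrt{(y_i-x)\cdot(y_i-x)}$ is holomorphic and stays close to $I$. The integrand of (1) is thus holomorphic and uniformly bounded there, so the integral is holomorphic. The same argument applies to an integral over types. □

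**Lemma 2.** *Let $x_1,\dots,x_L$ be distinct, and let $k_1,\dots,k_L$ be bounded Borel functions tending to zero at infinity. If $\sum_lk_l(|y-x_l|)=0$ for a.e. $y\in\mathbb R^2$, then each $k_l$ vanishes a.e.*

*Proof.* The Fourier transform $T_l$ of $k_l(|\cdot|)$ is a rotation-invariant tempered distribution. Hence $\sum_le^{-ix_l\cdot R_\alpha\xi}\,T_l=0$ for all real $\alpha$.

Fix $\xi^0\ne0$. The entire functions $\alpha\mapsto e^{-ix_l\cdot R_\alpha\xi^0}$ have modulus $\exp(\sinh t\;x_l\cdot R_{\alpha_0+\pi/2}\xi^0)$ at $\alpha=\alpha_0+it$. For a suitable real $\alpha_0$ these growth rates are distinct, so the functions are linearly independent. We can therefore choose real $\alpha_1,\dots,\alpha_L$ for which the matrix $(e^{-ix_l\cdot R_{\alpha_j}\xi})_{j,l}$ is invertible near $\xi^0$. Thus every $T_l$ vanishes near $\xi^0$.

It follows that $T_l$ is supported at the origin, so $k_l(|\cdot|)$ is a.e. a polynomial. Since it tends to zero, it vanishes a.e. □

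**Proof of Theorem 1.** Sufficiency follows by substituting (2) into (1) and applying Fubini's theorem. For necessity, let
$$H_x(z)=h_x(|z_1|,\dots,|z_n|),\qquad \Phi(y)=\int H_x(y_1-x,\dots,y_n-x)\,m(dx).$$
Then $|H_x|\le1$, and $\Phi=0$ a.e. on $\mathcal P^n$.

*Step 1: $\Phi$ vanishes a.e. on $\mathbb R^{2n}$.* Only case (b) needs an argument. Every component of $\mathbb R^2\setminus\mathcal L_\rho$ has a boundary point in $\mathcal L_\rho\subset\mathcal P$, so it meets $\mathcal P$ in a nonempty open set. By Lemma 1, if $\Phi$ vanishes a.e. on $\mathcal P$ as a function of one $y_i$, then it vanishes a.e. on $\mathbb R^2$ as a function of that $y_i$. Apply this, with Fubini's theorem, to $i=1,\dots,n$ in turn.

*Step 2: separating the locations.* Let $T_x$ be the Fourier transform of $H_x$. For each Schwartz function $\varphi$, the pairing $\langle T_x,\varphi\rangle$ is Borel in $x$ and bounded by $\|\hat\varphi\|_1$. This bound and the compactness of $\mathcal L$ justify the interchanges of limits below.

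Taking the Fourier transform of $\Phi=0$ gives
$$\int\langle T_x,e^{-ix\cdot(\xi_1+\dots+\xi_n)}\varphi\rangle\,m(dx)=0.$$
Each $T_x$ is invariant under separate rotations of $\xi_1$ and $\xi_2$. Define
$$\eta(\alpha,\xi)=R_{\alpha_1}\xi_1+R_{\alpha_2}\xi_2+\xi_3+\dots+\xi_n.$$
Then the identity
$$\int p(x)\,\langle T_x,e^{-ix\cdot\eta(\alpha,\cdot)}\varphi\rangle\,m(dx)=0 \tag{4}$$
holds with $p=1$, for all $\alpha\in\mathbb R^2$ and all $\varphi$.

Fix $\xi^0$ with $\xi^0_1\neq0$ and $\xi^0_2\ne0$. Choose $\alpha^0$ so that $R_{\alpha^0_1}\xi^0_1$ and $R_{\alpha^0_2}\xi^0_2$ are linearly independent. The $2\times2$ matrix $J=\partial\eta/\partial\alpha$ is then invertible on a neighborhood $U\times V$ of $(\alpha^0,\xi^0)$.

We claim that (4) holds for every polynomial $p$, every $\alpha\in U$ and every $\varphi\in C_c^\infty(V)$. Suppose that it holds for a given $p$. Differentiating in $\alpha_j$ gives
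$$\int p(x)\,\Big\langle T_x,\sum_{q=1}^2x_qJ_{qj}\,e^{-ix\cdot\eta}\varphi\Big\rangle\,m(dx)=0,\qquad j=1,2,$$
where $x_q$ denotes a coordinate of $x$. Now fix $\alpha$, replace $\varphi$ by $(J^{-1})_{jq'}\varphi$, and sum over $j$. The result is (4) for $x_{q'}p$. The claim follows by induction and linearity.

The series $e^{ix\cdot\eta}=\sum_\gamma i^{|\gamma|}x^\gamma\eta^\gamma/\gamma!$ converges, with all its $\xi$-derivatives, uniformly on $\mathcal L\times\operatorname{supp}\varphi$. Apply (4) to $x^\gamma p$ and $\eta^\gamma\varphi$, and sum with these coefficients. We obtain
$$\int p(x)\langle T_x,\varphi\rangle\,m(dx)=0\quad\text{for every polynomial }p.$$
By the Weierstrass theorem, $\langle T_x,\varphi\rangle=0$ for $m$-a.e. $x$. A partition of unity extends this conclusion to each $\varphi\in C_c^\infty(\{\xi_1\ne0,\ \xi_2\ne0\})$.

*Step 3: returning to distances.* Functions whose Fourier transforms lie in $C_c^\infty(\mathbb R^2\setminus\{0\})$ are dense among the $L^1$ functions with integral zero. Indeed, a bounded function annihilating them has Fourier transform supported at the origin, so it is constant, and the Hahn–Banach theorem applies. Similarly, functions with smooth compactly supported Fourier transforms are dense in $L^1$.

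By Step 2 and separability, for all $x$ outside a single $m$-null set,
$$\int H_x(z)f_1(z_1)f_2(z_2)f(z_3,\dots,z_n)\,dz=0 \tag{5}$$
whenever $f_1,f_2,f$ are integrable and $\int f_1=\int f_2=0$. The factor $f$ is absent if $n=2$.

Take $f_1=f_0-f_0(\cdot-v)$ with $f_0\in L^1$, and let $|v|\to\infty$. Since $h_x(r)\to0$ as $r_1\to\infty$, dominated convergence removes the translated term. So (5) holds for every $f_1\in L^1$.

Taking $f_2=f_0-f_0(\cdot-v)$ now shows that $H_x$, as a distribution, is invariant under translations of $z_2$. By symmetry the same holds for $z_3,\dots,z_n$. This proves (2) with
$$k_x(r_1)=\int_{[1,2]^{n-1}}h_x(r)\,dr_2\cdots dr_n. \tag{6}$$
Substituting into $\Phi=0$ gives the remaining identity. □

**Proof of Corollary 1.** Fix an $x$ for which (2) holds. It suffices to show that $w(x)=w'(x)$ and $g_x=g'_x$ a.e.

In case 1, $(w-w')g_x$ is a.e. a function of $r_1$, which forces $w=w'$.

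In case 2, the probability of booking bike 2 tends to one as $r_2\downarrow0$, so $h_x(r)\to0$. Taking this limit through values at which (2) holds gives $k_x=0$ a.e. Hence $wg_x=w'g'_x$ a.e. Letting $r_1\downarrow0$ in the same way gives $w=w'$, and then $g_x=g'_x$ a.e.

In case 3, continuity makes (2) hold for all positive $r$, with $k$ as in (6). Let $r_3,\dots,r_n\to\infty$, and subtract the result from its limit as $r_2\to\infty$. Writing $u_i=u_x(r_i)$ and $u'_i=u'_x(r_i)$, we get
$$\frac{w\,u_1u_2}{(1+u_1)(1+u_1+u_2)}=\frac{w'\,u'_1u'_2}{(1+u'_1)(1+u'_1+u'_2)}.$$
Since $w+w'=1$, both weights are positive. Dividing by the same identity with $r_1$ and $r_2$ exchanged gives
$$\frac{1+u_2}{1+u_1}=\frac{1+u'_2}{1+u'_1}.$$
Letting $r_2\to\infty$ yields $u_x=u'_x$, and then $w=w'$. □

**Proof of Corollary 2.** For $n\ge2$, apply Theorem 1. The functions (6) tend to zero at infinity, so Lemma 2 gives $k_x=0$ a.e. at every atom of $m$. For $n=1$, use Step 1 of that proof and apply Lemma 2 to the functions $m(\{x\})h_x$.

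If the vectors of choice probabilities failed to span, some nonzero $\kappa\in\mathbb R^L$ would be orthogonal to all of them. Apply the first assertion to the positive and negative parts of $\sum_l\kappa_l\delta_{x_l}$. It gives $\kappa_lg_{x_l}=0$ a.e. for every $l$, a contradiction. □

**Proof of Theorem 2.** Choose $\bar A$ and $b_0$ valid for both type measures $\nu$ and $\nu'$.

*Step 1: reduction to two bikes.* By Fubini's theorem, we can fix $y_3,\dots,y_n$ so that the rates coincide on a positive-measure set of pairs $(y_1,y_2)\in\Omega^2$. The map
$$(x,A,b)\mapsto\Big(x,\ \frac{A}{1+A\sum_{j\ge3}e^{-b|y_j-x|}},\ b\Big)$$
converts the choice probability of bike 1 into that of a two-bike system. It is a homeomorphism of the type space onto a subset of itself, so it is injective on measures. We may therefore assume $n=2$.

Put $\sigma=\nu-\nu'$ and $u_i=Ae^{-b|y_i-x|}$. The function
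$$\Phi(y_1,y_2)=\int\frac{u_1}{1+u_1+u_2}\,d\sigma$$
is analytic in each variable on $\Omega$, by Lemma 1. An analytic function on a connected open set vanishes identically if it vanishes on a set of positive measure. Applying this first in $y_1$ and then in $y_2$ gives $\Phi=0$ on $\Omega^2$.

*Step 2: a Laplace representation.* Choose $d>0$ with $|x|\le d$ on $\mathcal L$. For a unit vector $\omega$ and $R\ge8d$, write
$$|R\omega-x|=R-x\cdot\omega+\epsilon(1/R),\qquad \epsilon(\zeta)=\frac{\sqrt{1-2\zeta\,x\cdot\omega+\zeta^2|x|^2}-1+\zeta\,x\cdot\omega}{\zeta}.$$
The function $\epsilon$ is holomorphic on $|\zeta|\le1/(4d)$ and vanishes at zero. By the maximum principle, it is bounded there by $10d$. For $a\ge0$, Cauchy's estimates give
$$e^{-a\epsilon(\zeta)}=1+\sum_{p\ge1}\kappa_p\zeta^p,\qquad|\kappa_p|\le e^{10da}(4d)^p.$$
Therefore $e^{-a|R\omega-x|}=\int e^{-sR}\,G_{a,x,\omega}(ds)$, where
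$$G_{a,x,\omega}(ds)=e^{a\,x\cdot\omega}\Big[\delta_a(ds)+\mathbf 1\{s>a\}\sum_{p\ge1}\kappa_p\frac{(s-a)^{p-1}}{(p-1)!}\,ds\Big].$$
This measure is one atom plus an absolutely continuous part, and it satisfies
$$\int e^{-sR}\,|G_{a,x,\omega}|(ds)\le2e^{-a(R-11d)}. \tag{7}$$

For $u_1+u_2<1$ we have
$$\frac{u_1}{1+u_1+u_2}=\sum_{j\ge1,\,k\ge0}C_{jk}u_1^ju_2^k,\qquad C_{jk}=(-1)^{j+k-1}\binom{j+k-1}{k},$$
and $0<|C_{jk}|\le2^{j+k}$. Choose $R_0>11d$ with $2\bar Ae^{-b_0(R_0-11d)}<1$. For unit vectors $\omega_1,\omega_2$, define
$$W(ds,dt)=e^{-R_0(s+t)}\sum_{j,k}C_{jk}\int A^{j+k}\,G_{jb,x,\omega_1}(ds)\,G_{kb,x,\omega_2}(dt)\,\sigma(d\theta).$$
By (7), this weighted series converges in total variation to a finite signed measure on $[0,\infty)^2$. Its Laplace transform at $(R_1-R_0,R_2-R_0)$ equals $\Phi(R_1\omega_1,R_2\omega_2)=0$ for all $R_1,R_2\ge R_0$. Uniqueness of Laplace transforms gives $W=0$.

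*Step 3: restriction to rays.* Suppose that $\sigma\ne0$. Let $b_*\ge b_0$ be the smallest point in the support of the $b$-marginal of $|\sigma|$. Fix an integer $k\ge1$ and restrict $W$ to the segment
$$\{(s,ks):b_*\le s<2b_*\}.$$
A product measure with an absolutely continuous factor puts no mass on this segment. An atom at $(jb,k'b)$ with $b\ge b_*$ lies on it exactly when $j=1$, $k'=k$ and $b<2b_*$. Hence, for every bounded Borel function $\psi$,
$$\int_{b<2b_*}\psi(b)\,A^{1+k}\,e^{b\,x\cdot v}\,d\sigma=0,\qquad v=\omega_1+k\omega_2.$$
These vectors $v$ fill the annulus $k-1\le|v|\le k+1$. The integral is entire in $v$, so it vanishes for all $v$.

Differentiate at $v=0$, absorb powers of $b$ into $\psi$, and let $k$ vary. This gives
$$\int_{b<2b_*}p(x,A,b)\,A^2\,d\sigma=0\quad\text{for every polynomial }p.$$
The region of integration is bounded and $A>0$. By the Weierstrass theorem, $\sigma$ vanishes on $\{b<2b_*\}$. This contradicts the choice of $b_*$. □

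**Proof of Proposition 1.** *Part 1.* Example 1 covers distance ranking. For nonparametric logit, take the same uniform arrivals with $u(r)=e^{-r}$. The booking rate is $f(|y-x_0|)$, where $f$ is continuous, takes values in $(0,1)$ and tends to zero. A unit mass at $x_0$ with attraction $f/(1-f)$ has the same rate.

For mixed logit, fix $A=1/3$ and let
$$\chi(t)=\frac{Ae^{-t}}{1+Ae^{-t}}=\sum_{j\ge1}(-1)^{j-1}A^je^{-jt}.$$
Let $Z_j$ denote the push-forward under $b\mapsto jb$, acting on finite signed measures on $[1,\infty)$. The operator $I+\sum_{j\ge2}(-A)^{j-1}Z_j$ is within $1/2$ of the identity in norm, so it is invertible. Thus the Laplace transform $f$ of any such measure can be written as $f(r)=\int\chi(br)\,\gamma(db)$ for another such measure $\gamma$. Since $\chi(0)=1/4$, the total signed mass of $\gamma$ is $4f(0)$.

The modified Bessel function satisfies $K_0(ar)=\int_a^\infty e^{-br}(b^2-a^2)^{-1/2}db$. For $a\in\{2,3\}$, put $f_a(r)=K_0(r)-K_0(ar)$. The difference of the two densities is $O(b^{-3})$ at infinity, so $f_a$ is the Laplace transform of a finite signed measure, and $f_a(0)=\log a$. Let $\gamma_a$ represent $f_a$ as above. The planar Fourier transform of $f_a(|\cdot|)$ is
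$$\frac{2\pi(a^2-1)}{(1+|\xi|^2)(a^2+|\xi|^2)}.$$
Take a smooth probability density $\phi$ supported in $\mathcal L$, and put $\phi_a=(a^2-\Delta)\phi/(a^2-1)$. Then $\phi_a*f_a(|\cdot|)$ does not depend on $a$. So the signed measure
$$\sigma=\phi_2(x)\,dx\,\gamma_2(db)-\phi_3(x)\,dx\,\gamma_3(db)$$
produces zero booking rate everywhere. Its total mass is $4(\frac43\log2-\frac98\log3)\ne0$. Its positive and negative parts are therefore type measures with equal booking rates and different total arrival rates.

*Part 2.* Choose $\varepsilon>0$ with $\rho'+3\varepsilon\le\rho$. Let $\mathcal L$ be a closed disc of radius $\varepsilon$, and let $\mathcal P\supset\mathcal L_{\rho'}$ be the concentric open disc of radius $\rho'+2\varepsilon$. The logit choice function with $u(r)=e^{-\max(r-\rho,0)}$ is regular beyond $\rho$. All distances from $\mathcal L$ to $\mathcal P$ are below $\rho$, so $F=\mu(\mathcal L)/(n+1)$ on $\mathcal P^n$. Any two distinct arrival measures of equal mass thus agree on $\mathcal P^n$, violating both (2) and Corollary 1. □

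The lower bound in Theorem 3 rests on the next lemma.

**Lemma 3.** *Let $L\ge2$. There is a nonempty open set of placements of $8L-1$ points with the following property. For each placement, some function $f=\sum_{l=1}^{2L}\kappa_le^{-b_l|y-x_l|}$ vanishes at all the points, where the $x_l$ are distinct, the $b_l$ are positive, and the $\kappa_l$ include $L$ positive and $L$ negative values.*

*Proof.* Start from the parameters
$$x_1=(-1,0),\quad x_2=(1,0),\quad b_1=b_2=1,\quad\kappa_1=e,\quad\kappa_2=-1,$$
$$x_l=(l,0),\quad b_l=l-1,\quad\kappa_l=(-1)^{l+1}\qquad(3\le l\le2L).$$
Write $r_l=|y-x_l|$ and $E_l=\kappa_le^{-b_lr_l}$. Use elliptic coordinates $y=(t\tau,\sqrt{(t^2-1)(1-\tau^2)})$, in which $r_1=t+\tau$ and $r_2=t-\tau$. As $t\to\infty$, each $|E_l|$ is of exact order $e^{-b_lt}$. With $v=2\tau-1=r_1-r_2-1$, we have $E_1+E_2=E_1(1-e^v)$.

For large $t$, the function $f$ has opposite signs at $\tau=1/4$ and $\tau=3/4$. Choose a zero $y(t)$ between them. At this zero $E_1(e^v-1)=\sum_{l\ge3}E_l$, so
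$$v=O(e^{-t}),\qquad E_1v=E_3\,(1+O(e^{-t})). \tag{8}$$
Thus $y(t)$ is within $O(te^{-t})$ of the point $y^0(t)=(t/2,\frac{\sqrt3}{2}\sqrt{t^2-1})$ on the hyperbola $v=0$.

We will repeatedly use one observation. Let $Q$ be a linear combination of $1$, the $r_l$, and the coordinates of the vectors $(y-x_l)/r_l$. If $Q(y(t))=O(te^{-t})$, then $Q(y^0(t))\equiv0$. Indeed, $\nabla Q$ is bounded far from the origin, so $Q(y^0(t))$ is an exponentially small algebraic function of $t$. Its Puiseux expansion at infinity must vanish.

Directional derivatives of $f$ with respect to its $8L$ parameters have the form
$$\sum_lE_lq_l,\qquad q_l=\alpha_l+\zeta_lr_l+\gamma_l\cdot\frac{y-x_l}{r_l}.$$
The direction corresponds bijectively to the coefficients $\alpha_l,\zeta_l\in\mathbb R$ and $\gamma_l\in\mathbb R^2$. We claim that only the direction of rescaling $f$ gives a derivative vanishing at $y(t)$ for all large $t$.

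Given such a derivative, subtract a multiple of $f$ to make $\alpha_2=0$. Since $f(y(t))=0$,
$$E_1(q_1-q_2)+\sum_{l\ge3}E_l(q_l-q_2)=0\quad\text{at }y(t). \tag{9}$$
Each $q_l$ is $O(t)$, so $q_1-q_2=O(te^{-t})$. By the observation, $q_1=q_2$ on the hyperbola, where $r_1=t+\frac12$ and $r_2=t-\frac12$. The rational part of this identity and the coefficient of $\sqrt{t^2-1}$ must vanish separately. Their poles at $t=\pm\frac12$ force $\gamma_1=\gamma_2=0$. The remaining terms give $\zeta_1=\zeta_2=:\zeta$ and $\alpha_1=-\zeta$. Therefore $q_1-q_2=\zeta v$ and $q_2=\zeta r_2$ everywhere.

Divide (9) by $E_3$ and use (8). The observation gives
$$q_3+\zeta(1-r_2)=0\quad\text{on the hyperbola}.$$
On the hyperbola, for $l\ge3$,
$$r_l^2=(t-l/2)^2+\tfrac34(l^2-1),$$
which has two simple nonreal roots. Analytic continuation in $t$ around one of them changes the sign of $r_l$ and leaves $y^0$ and $r_2$ unchanged. Hence
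$$\alpha_3+\zeta(1-r_2)=0,\qquad\zeta_3r_3^2+\gamma_3\cdot(y^0-x_3)=0.$$
The first identity gives $\zeta=\alpha_3=0$. The second gives $\zeta_3=0$ and $\gamma_3=0$, because an arc of the hyperbola lies on no circle or line.

Now $q_1=q_2=q_3=0$. If $q_1=\dots=q_{l-1}=0$, dividing (9) by $E_l$ shows that $q_l$ vanishes on the hyperbola. The same continuation shows that its coefficients vanish. This proves the claim.

The evaluations at the points $y(t)$ are thus linear functionals on the $8L$-dimensional space of directions, with a one-dimensional common kernel. Choose $8L-1$ independent ones, at points $s_1,\dots,s_{8L-1}$. The equations $f(s_j)=0$ then have a Jacobian of full row rank in the parameters. By the implicit function theorem, every nearby placement has a nearby solution. The signs are preserved and the locations remain distinct. □

**Proof of Theorem 3.** *Part 1.* Call a placement *degenerate* if some function $f=\sum_{l=1}^N\kappa_le^{-b_l|y-x_l|}$ vanishes at all stations, where $1\le N\le2L$, the pairs $(x_l,b_l)\in\mathbb R^2\times(0,\infty)$ are distinct, and $\kappa_1=1$.

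No such $f$ vanishes on a nonempty open set. Otherwise it would vanish everywhere, by analyticity away from the $x_l$. Lemma 2 and the linear independence of distinct exponentials would then force every $\kappa_l$ to be zero.

The real field with exponentiation is o-minimal (Wilkie 1996). We use three standard facts about its definable sets (van den Dries 1998, Chapters 3–4):

- A subset of $\mathbb R^k$ has dimension below $k$ exactly when its interior is empty, and it is then Lebesgue-null.
- Projections do not increase dimension.
- The dimension of a family is at most that of its base plus the largest dimension of a fiber.

For each $N$, consider the definable set of parameters and placements satisfying $f(s_1)=\dots=f(s_M)=0$. The parameter space has dimension at most $8L-1$. The zero set of each $f$ has dimension at most one, so each fiber has dimension at most $M$. The degenerate placements therefore have dimension at most $8L-1+M<2M$, and they form a null set.

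Fix a nondegenerate placement, and suppose that two models have equal rates. Subtract their expressions (3) and collect terms with the same $(x_l,b_l)$. Nondegeneracy shows that the models have the same pairs $(x_l,b_l)$ and the same coefficients $\lambda_lA_l/D_l(c)$, and likewise for $c'$. The reciprocal of this coefficient is
$$\frac1{\lambda_lA_l}+\frac1{\lambda_l}\sum_ic_ie_l(s_i).$$
Since $\sum_i(c'_i-c_i)e_l(s_i)>0$, the difference of the reciprocals for $c'$ and $c$ determines $\lambda_l$. Either reciprocal then determines $A_l$.

*Part 2.* Take a placement and a function $f$ from Lemma 3, discarding points if $M<8L-1$. The resulting placements form a nonempty open set.

As $A_l$ ranges over $(0,\infty)$, the ratio $D_l(c')/D_l(c)$ ranges over a nonempty open interval with left endpoint 1. For small $\varepsilon>0$, we can thus choose $A_1,\dots,A_{2L}$ so that all these ratios equal $1+\varepsilon$. Put $\lambda_l=|\kappa_l|D_l(c)/A_l$.

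Form one model from the indices with $\kappa_l>0$ and another from those with $\kappa_l<0$. In either model,
$$\Lambda_j(c)=c_j\sum_l|\kappa_l|e_l(s_j),\qquad\Lambda_j(c')=\frac{c'_j}{1+\varepsilon}\sum_l|\kappa_l|e_l(s_j),$$
where the sum runs over that model's indices. The two sums are equal because $f(s_j)=0$. □

**Proof of Proposition 2.** The pairs $(S,i)$ lie in a compact metric space. For a continuous function $\varphi$ on this space, define
$$\Pi_T(\varphi)=\frac1T\int_0^T\sum_i\varphi(S_t,i)\,dt,\qquad Q_T(\varphi)=\frac1T\sum_{q=1}^N\varphi(S_{t_q},i_q).$$
By assumption, $\Pi_T$ converges weakly to the measure $\Pi(\varphi)=\int\sum_i\varphi(S,i)\,\pi(dS)$, and $\Pi(1)>0$.

Write $F^*=F^{\nu^*}$. The process $T\,[Q_T(\varphi)-\Pi_T(\varphi F^*)]$ is a square-integrable martingale whose predictable variation is at most a constant times $T$. By the martingale strong law it is $o(T)$ almost surely. Using a countable dense family of functions $\varphi$, we conclude that $Q_T$ converges weakly to $F^*\Pi$ almost surely. Fix such an outcome.

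We have $\ell_T(\nu)/T=Q_T(\log F^\nu)-\Pi_T(F^\nu)$. The logit kernel is continuous and positive on a compact set. Hence $\delta\,\nu(\Theta)\le F^\nu\le\nu(\Theta)$ for some $\delta>0$, and weak convergence of $\nu$ implies uniform convergence of $F^\nu$.

For large $T$, the log-likelihood tends to $-\infty$ as $\nu(\Theta)$ tends to zero or infinity. So a maximizer $\hat\nu_T$ exists. Optimality under rescaling gives $Q_T(1)=\Pi_T(F^{\hat\nu_T})$. The masses $\hat\nu_T(\Theta)$ therefore eventually stay in a compact subset of $(0,\infty)$, and the maximizers lie in a weakly compact set.

Let $\nu$ be any limit point as $T\to\infty$. Passing to the limit in $\ell_T(\hat\nu_T)/T\ge\ell_T(\nu^*)/T$ gives
$$\Pi\Big(F^*\log\frac{F^\nu}{F^*}-F^\nu+F^*\Big)\ge0.$$
The integrand is continuous and nonpositive, and it vanishes only where $F^\nu=F^*$. The two models thus have equal rates on the support of $\pi$, and Theorem 2 gives $\nu=\nu^*$. □
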